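# Optimal Location of Sparse Sources in Random Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the source location problem of Yeung and Wong on random $K$-regular networks, for any fixed $K\ge3$, when sources have unlimited capacity and a large installation cost $u^2/2$. The network size is sent to infinity before $u$. The fraction of surplus nodes is written $\phi_s=a\sqrt g/u$, with $g=(K-1)/(K(K-2))$ and $a$ fixed. For $a<1$ we obtain the ground state energy per node up to an error vanishing as $u\to\infty$, and the entropy of the low-lying states to leading order. We also locate an easy-hard transition at $a=1$. For $a<1$ and large $u$, the near-optimal states have an overlap gap, and every local algorithm misses the optimal energy per node by at least a constant independent of $u$. For $a\ge1$, installing nothing is optimal up to a vanishing error per node. No replica or cavity assumption is used.

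## 1. Introduction

Optimization problems on sparse random networks connect computer science with the theory of spin glasses. One asks for the lowest energy of a typical instance, and for the parameters at which algorithms can reach it. The cavity method [1] predicts answers for problems such as vertex cover [2]. Proofs are mostly confined to discrete variables with short-range interactions.

This paper addresses both questions for the source location problem of Yeung and Wong [3, 4]. Some nodes have a surplus of resources, others can be turned into sources at a price, and the rest are fed by currents with a quadratic cost. Yeung and Wong reduced the cavity recursion to a few functions when the consumers are isolated or, at a commensurate cost, paired. They predicted a glassy transition as surplus nodes become scarce, and observed that the glassy phase shrinks from the first regime to the second. They also noted that the calculation may become infeasible for other costs.

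In applications, one source usually serves many consumers. We treat this regime, that of large installation cost, for every $K\ge3$. The sources behave as a dilute Coulomb gas, whose low-lying states can be counted as in the random energy model [5]. The boundary of the hard phase, measured by a nonvanishing loss per node, is $\phi_s\sim\sqrt g/u$.

The transportation cost is also a mean hitting time of the source set. In that form it has been studied through greedy algorithms [6]. Green's function representations like ours are familiar for small traps in continuous domains [7, 8]. These works do not give the optimal value on random networks.

The closest rigorous results concern independent sets. Their maximum density at large degree was found asymptotically in [9] and exactly in [10]. Gamarnik and Sudan [11] showed that an overlap gap defeats local algorithms at large degree, and Rahman and Virág [12] made this sharp. See [13] for recent work on degrees at least 20, [14] for sets with a prescribed minimum distance, and [15] for general moment criteria on regular graphs. In the present problem the degree stays fixed, the interaction has infinite range, and the charges adjust to the configuration.

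We borrow the combination of second moment and concentration from [9], the truncation over subsets from [16], and the comparison of correlated runs and instances from [11, 17]. The new ingredients are a reduction of the flow problem to pair interactions, and a collision process that controls these interactions for one or two configurations.

Section 2 states the results. Section 3 derives the Coulomb representation, and Section 4 introduces the collision process. The energy and entropy are obtained in Section 5, and the overlap gap in Section 6. Section 7 concludes. The Appendix treats the long-range interactions.

## 2. The Model

### 2.1. Model Formulation

Let $G$ be a uniformly random $K$-regular graph on a set $V$ of $N$ nodes. Each node independently belongs to the set $F$ of surplus nodes with probability $\phi_s$. A configuration is a set $S\subset V\setminus F$ of extra sources. All nodes of $U=S\cup F$ have unlimited supply. The energy is

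$$E(S)=\frac{u^2}{2}|S|+\min_y\sum_{(ij)}\frac{y_{ij}^2}{2},\tag{1}$$

where the currents $y_{ij}=-y_{ji}$ must give each node outside $U$ a net inflow of at least 1. We write

$$q=K-1,\quad \kappa=\frac Kq,\quad g=\frac q{q^2-1},\quad p=\frac{\sqrt g}{u},\quad \phi_s=ap,\quad \Lambda=\ln\frac1p,\quad n=(1-a)pN.\tag{2}$$

For $a<1$, the optimal density of sources will be close to $p$, so about $n$ sources are installed. Table 1 lists the scales used below.

| Symbol | Role |
|---|---|
| $r=\lfloor\log_q(1/p)\rfloor$ | typical distance between neighboring sources |
| $t=\lceil r^{1/3}\rceil,\ \tau=\lceil r^{2/3}\rceil$ | intermediate lengths, $\ln r\ll t\ll\tau\ll r$ |
| $R=r+5t,\ L=10r$ | interaction cutoffs |
| $\delta=q^{-3\tau/4}$ | error per source in exponents |

*Table 1. The scales of the problem.*

In a *local algorithm*, each node receives an independent uniform random label. Each deficient node then decides whether to join $S$ by a common measurable rule, applied to the graph, labels and surplus marks within a fixed radius. The rule and radius may depend on $K,u,\phi_s$, but not on $N$. This includes any bounded number of rounds of message passing.

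### 2.2. Major Results

Define

$$M(\beta)=\sum_{\ell\ge1}\big(1-e^{-\beta q^{-\ell}}\big),\qquad I(\beta)=\sum_{\ell\ge1}q^\ell\big[1-(1+\beta q^{-\ell})e^{-\beta q^{-\ell}}\big],\qquad c_q=\sum_{\ell\ge1}\frac1{q^\ell+1}.\tag{3}$$

The derivative $I'=\beta M'$ is positive, and lies between two positive constants for $\beta\ge1$. For $0\le a<1$ and $0\le\gamma<1$, let $\beta_\gamma$ be the unique solution of

$$\tfrac12(1+a)\,\kappa p\,I(\beta_\gamma)=(1-\gamma)\Lambda,\tag{4}$$

and put

$$h_\gamma=-\kappa a^2c_q-\kappa(1-a^2)M(\beta_\gamma),\qquad e_\gamma=\frac g2\Big[\frac{2-a}{p}-1+h_\gamma\Big].\tag{5}$$

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $u$.

**Theorem 1 (energy and entropy).** *Fix $K\ge3$, $0\le a<1$, $0<\gamma<1$ and $\epsilon>0$. For every sufficiently large $u$, w.h.p.*

*(i) $|\min_SE(S)/N-e_0|\le\epsilon$;*

*(ii) the number of configurations with $E(S)\le Ne_\gamma$ lies between $e^{(\gamma-\epsilon)n\Lambda}$ and $e^{(\gamma+\epsilon)n\Lambda}$.*

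Since $M(\beta)=\log_q\beta+O(1)$, the leading terms are

$$e_0=\Big(1-\frac a2\Big)\sqrt g\,u-\frac{1-a^2}{2(K-2)}\log_q(u\ln u)+O(1).\tag{6}$$

Next let $F,F'$ be two surplus sets with the law above, coupled arbitrarily but jointly independent of $G$. The choice $F'=F$ is allowed. For configurations $S,S'$ of these two instances, define the overlap

$$Q(S,S')=\frac1n\,\#\{v\in S':\ \mathrm{dist}(v,S\cup F)\le4\tau\}.$$

**Theorem 2 (overlap gap).** *Fix $K\ge3$, $0\le a<1$ and $0<\xi<1/2$. There is $\epsilon>0$ such that, for every sufficiently large $u$ and every such coupling, w.h.p. no pair with both energies at most $N(e_0+\epsilon)$ has $Q\in[\xi,1-\xi]$.*

**Theorem 3 (easy-hard transition).** *Fix $K\ge3$ and $a\ge0$.*

*(i) If $a<1$, there is $\epsilon>0$ such that, for every sufficiently large $u$, every local algorithm w.h.p. returns an energy above $\min E+\epsilon N$.*

*(ii) If $a\ge1$, then for every $\epsilon>0$ and every sufficiently large $u$, w.h.p. $E(\emptyset)\le\min E+\epsilon N$.*

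The loss in (i) is additive, while the energy per node is of order $u$.

## 3. The Coulomb Representation

Constants $C,c>0$ may depend on $K,a,\gamma$. A term $o(1)$ vanishes when $N\to\infty$ and then $p\to0$, whereas $o(N)$ refers to fixed $p$.

All walks are non-backtracking, and the matrix $A_\ell$ counts those of length $\ell$. A set is *$s$-separated* if no walk of length between 1 and $s$ has both ends in it, equal ends included. *Separated* means $(r-\tau)$-separated.

Friedman's theorem [18] states that, for each $\eta>0$, w.h.p. all nontrivial eigenvalues of $A_1$ have modulus at most $2\sqrt q+\eta$. The expression of $A_\ell$ by Chebyshev polynomials in $A_1$ then gives, w.h.p.,

$$\|A_\ell|_{\mathbf 1^\perp}\|\le C(\ell+1)q^{\ell/2}e^{\ell/L}\qquad(\ell\ge0).\tag{7}$$

Also w.h.p., all but $o(N)$ balls of radius $3L$ are trees, and counts of bounded-radius patterns of $F$ are within $o(N)$ of their means. Finally, in any graph of maximum degree $K$,

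$$\text{a ball of radius }j\ge s\text{ is covered by at most }Cq^{j-s}\text{ balls of radius }s.\tag{8}$$

### 3.1. The Reduced Energy

Let $\Delta=K-A_1$, and let $\mu\ge0$ solve $\Delta\mu=1$ off $U$ with $\mu=0$ on $U$. Every feasible current satisfies $\langle y,\nabla\mu\rangle\ge\sum_v\mu_v=\|\nabla\mu\|^2$, so $y=\nabla\mu$ is optimal. Moreover $\Delta\mu=1-\nu/p$ for a *charge* $\nu\ge0$, supported on $U$ and of total mass $pN$. Conversely, every such charge defines a feasible current. Thus

$$\min_y\sum y_{ij}^2=p^{-2}\min_\nu\nu^{T}\Delta^{+}\nu,$$

where $\Delta^+$ is the pseudoinverse.

The identity $\sum_\ell z^\ell A_\ell=(1-z^2)(1-zA_1+qz^2)^{-1}$ gives $\Delta^+=g\sum_{\ell\ge0}q^{-\ell}A_\ell$ on $\mathbf 1^\perp$. Using $u^2=g/p^2$ and completing the square in the term $\ell=0$, we find

$$\frac{2E(S)}{gN}=\frac{2p-|F|/N}{p^2}-1+\mathcal H(S),\qquad \mathcal H(S)=\min_\nu\Big[D+\sum_{\ell\ge1}(W_\ell-\kappa)\Big],\tag{9}$$

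where

$$D=\frac1{p^2N}\sum_{v\in U}(1-\nu_v)^2,\qquad W_\ell=W_\ell(\nu)=\frac{\nu^TA_\ell\nu}{q^\ell p^2N}.\tag{10}$$

The level $e_\gamma$ thus corresponds to $\mathcal H=h_\gamma+o(1)$. Since $\|\nu\|^2\le2pN+Dp^2N$, Eq. (7) yields

$$\sum_{\ell>L}|W_\ell-\kappa|\le2p^3(1+D).\tag{11}$$

### 3.2. The Reduction to Pair Interactions

No well-spread configuration can gain or lose much at distances beyond $R$. The following statement is proved in the Appendix.

**Lemma 1.** *W.h.p. the following hold for all $R<\ell\le L$ and all $U$ with $\big||U|-pN\big|\le q^{-t/2}pN$.*

*(a) If $U$ is $(r-t)$-separated, then $W_\ell(\mathbf 1_U)\ge\kappa-q^{-t/4}$.*

*(b) If every ball of radius $(r-t)/2$ contains at most $r+1$ nodes of $U$, then $W_\ell(\mathbf 1_U)\le\kappa+q^{-t/4}$.*

Put $J_{vv'}=\sum_{\ell=1}^Rq^{-\ell}(A_\ell)_{vv'}$. Let $H(S,F)$ be the sum of $J_{vv'}$ over unordered pairs of distinct nodes of $S\cup F$ with at least one node in $S$. Define

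$$\mathcal H^*(S,F)=\frac{2H(S,F)}{p^2N}-\kappa(1-a^2)R-\kappa a^2c_q.\tag{12}$$

**Lemma 2.** *Let $0\le a\le1$. W.h.p. the following hold uniformly in $S$.*

*(a) If $\mathcal H(S)\le0$, then $|S\cup F|=(1+O(p^{1/4}))pN$. There are $S^\circ\subset S$ and $F^\circ\subset F$, omitting $O(rq^{-t}pN)$ nodes, such that $S^\circ\cup F^\circ$ is separated and $\mathcal H^*(S^\circ,F^\circ)\le\mathcal H(S)+o(1)$.*

*(b) Suppose that $|S\cup F|=pN+o(N)$, that $\mathcal H^*(S,F)\le0$, and that no node of $S$ is within distance $r-t$ of another node of $S\cup F$. Then $\mathcal H(S)\le\mathcal H^*(S,F)+o(1)$.*

*Proof.* (a) Take the optimal charge. Since $W_\ell\ge0$, Eqs. (9) and (11) give

$$D+\sum_{\ell\le L}W_\ell\le Cr.\tag{13}$$

By Cauchy–Schwarz, $\big||U|-pN\big|\le(Crp^2N|U|)^{1/2}$, which implies the size estimate.

Call $v\in U$ *irregular* if $|1-\nu_v|>p^{1/4}$. By (13) there are at most $Crp^{3/2}N$ irregular nodes. The other nodes are joined by at most $Crq^{r-t}p^2N$ walks of length at most $r-t$. Remove the irregular nodes and the ends of these walks, leaving $S^\circ\cup F^\circ$. By Lemma 1(a) and (11), lengths above $R$ contribute at least $-o(1)$ to (9). Walks with an end in $S$ contribute at least $2H(S^\circ,F^\circ)/(p^2N)-o(1)$ to $\sum_{\ell\le R}W_\ell$. It remains to show that

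$$D+\sum_{\ell\le R}W_\ell(\nu\mathbf 1_F)\ge\kappa a^2(R-c_q)-o(1).\tag{14}$$

Let $\ell_0=\lfloor3r/4\rfloor$. A *dimer* is a pair of surplus nodes at distance $\ell\le\ell_0$, with no other surplus node within $\ell_0$ of either. Dimers are disjoint, and those of length $\ell$ number $\frac12\kappa a^2p^2q^\ell N(1+O(p^{1/4}))$. For each of them,

$$(1-\nu_1)^2+(1-\nu_2)^2+2q^{-\ell}\nu_1\nu_2\ge\frac2{q^\ell+1},$$

with equality at $\nu_1=\nu_2=(1+q^{-\ell})^{-1}$. Dimers therefore contribute at least $\kappa a^2(\ell_0-c_q)-o(1)$ to (14).

For $\ell_0<\ell\le R$, put $\lambda=pq^\ell\ge cp^{1/4}$. The numbers $(A_\ell\mathbf 1_F)_v$, $v\in F$, have sum $\kappa a^2\lambda pN+o(N)$ and sum of squares at most $C(\lambda+\lambda^2)pN$. By Cauchy–Schwarz, irregular nodes account for at most $Cr^{1/2}p^{1/8}\lambda pN$ of the sum. Each such length thus contributes at least $\kappa a^2-Cr^{1/2}p^{1/8}$, and (14) follows.

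(b) Give dimers their minimizing charges, and all other sources charge 1. Then set the charge to zero on surplus nodes having more than $r$ other surplus nodes within distance $r-t$. These number at most $(Cq^{-t})^rpN\le p^{10}N$. Finally, multiply by a factor $1+O(rp)$ to restore the total mass $pN$.

Lemma 1(b) and (11) bound the contribution of lengths above $R$ by $o(1)$. Surplus pairs at distance at most $\ell_0$ that are not dimers contribute $O(rp^{1/4})$. The rescaling changes $D$ and $\sum_{\ell\le L}W_\ell=O(r)$ by $O(r^2p)$. The counts in (a) now give the claim. ∎

## 4. The Collision Process

Expectations in Sections 4–6 are taken, for fixed surplus sets, over a uniform pairing of the $KN$ half-edges, unless stated otherwise. The pairing gives a simple graph with probability bounded away from zero, so statements holding w.h.p. transfer to $G$.

### 4.1. The Exploration

Condition on the presence of some fixed disjoint paths, which may be single nodes. Their unpaired half-edges are called *ports*. Fix $\ell\in[R,L]$, put $N_\ell=q^{-\ell}N$, and suppose that there are $m\le q^{6t}N_\ell$ ports.

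Make each port the root, at depth 0, of an abstract $q$-ary tree of *slots*. Order the slots by depth, then by port, then lexicographically. A slot is *active* while it is identified with a half-edge whose partner is unrevealed. Initially the ports are active.

Visit in order the slots of depths $i$ with $2i+1\le\ell$, and reveal the partner of each active one. If the partner lies on a new node, the other $q$ half-edges of that node become the children of the slot. Otherwise the partner is another active slot, and the two *collide*.

A visited slot $h$ *meets* a later slot $h'$ if $h'$ is a port or its parent precedes $h$. This is a deterministic relation, and only meeting pairs can collide. The *length* of a pair is one plus the sum of its depths. Each collision produces a distinct walk of that length between ports.

For two distinct ports and $j\le\ell$, the meeting pairs of length $j$ are all the pairs at two specified depths, which differ by at most one. There are exactly $q^{j-1}$ of them. A slot of depth $i$ belongs to at most $Cmq^i$ meeting pairs, and the total number of meeting pairs is at most $Cq^{12t}N_\ell N$.

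**Lemma 3.** *(a) If $Y$ counts the collisions in a set $\mathcal P$ of meeting pairs, then for $s\ge0$,*

$$\mathbb E e^{sY}\le\exp\big[(1+\delta)(e^s-1)|\mathcal P|/(KN)\big].$$

*(b) Give each meeting pair a penalty $z\ge0$, and let $\Gamma=(KN)^{-1}\sum(1-e^{-z})$, summed over meeting pairs. Then*

$$\mathbb E\big[e^{-\sum_{\rm collisions}z};\ \text{no collision of length}\le4\tau\big]\le e^{-\Gamma+\delta N_\ell}.$$

*Proof.* At most $Cmq^{\ell/2}$ half-edges are used. Hence each available partner has conditional probability between $1/(KN)$ and $(1+\delta)/(KN)$. Multiplying conditional expectations gives (a).

For (b), let $\Gamma'$ be the part of $\Gamma$ from pairs whose slots are both active when the earlier one is visited. The same multiplication gives

$$\mathbb E\exp\Big(\Gamma'-\sum_{\rm collisions}z\Big)\le1.$$

A pair is missing from $\Gamma'$ only if one of its slots equals or descends from a colliding slot. In the absence of short collisions, a colliding slot has depth at least $2\tau-1$. Together with its descendants it belongs to at most $Cmq^{\ell-2\tau}$ meeting pairs. So if there are at most $q^{13t}N_\ell$ collisions, then

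$$\Gamma-\Gamma'\le Cq^{19t-2\tau}N_\ell\le\delta N_\ell/2.$$

By (a), more collisions occur with probability at most $\exp(-q^{13t}N_\ell/2)$. This is negligible because $\Gamma\le Cq^{12t}N_\ell$. ∎

### 4.2. One and Two Replicas

Given numbers $\beta_{vv'}\ge0$ on the unordered pairs of a set $U$, define its *weight* by

$$w=\exp\sum_{\{v,v'\}}\big[b(\beta_{vv'})-\beta_{vv'}J_{vv'}\big],\qquad b(\beta)=\frac\kappa N\sum_{\ell=1}^Rq^\ell\big(1-e^{-\beta q^{-\ell}}\big).\tag{15}$$

A *contact* between $U$ and $U'$ is a walk from $U$ to $U'$ of length at most $4\tau$, length zero included. If both sets are separated, their contacts are disjoint simple paths. We call this collection the *contact pattern*.

**Lemma 4.** *Let $U,U'$ be fixed sets of at most $2pN$ nodes, with weights $w,w'$.*

*(a) $\mathbb E[w;\ U\text{ separated}]\ge e^{-\delta pN}$.*

*(b) Fix a possible contact pattern $\mathcal C$. Suppose that $\beta'_{vv'}=0$ whenever both $v$ and $v'$ are ends of contacts. Then*

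$$\mathbb E\big[ww';\ U,U'\text{ separated with pattern }\mathcal C\ \big|\ \text{the paths of }\mathcal C\text{ are present}\big]\le e^{\delta pN}.$$

*In particular, taking $U'=\emptyset$ gives $\mathbb E[w;\ U\text{ separated}]\le e^{\delta pN}$.*

*Proof.* (a) Explore from $U$ with $\ell=R$. Depth then equals distance from $U$, and every walk of length at most $R$ with both ends in $U$ is revealed. Each such walk crosses a collision. We first exclude multiple crossings.

Call two distinct slots below the same node of $U$ *linked* if their two depths and the tree distance between their nodes sum to at most $R$. Two successive crossings by one of our walks give two linked colliding slots.

Linked slots of depths $i,j$ branch apart at depth at least $i+j-R/2$. Thus a slot of depth $i$ is linked to at most $CRq^{R/2-i}$ others.

Forbid a collision in any of three cases:

- its length is at most $r-\tau$;
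- its slots lie below the same node of $U$;
- one of its slots is linked to a slot that has already collided.

If no forbidden collision occurs, $U$ is separated and all walks counted in $w$ come from single collisions.

Give an allowed collision of length $j\le R$ between $v$ and $v'$ the factor $e^{-\beta_{vv'}q^{-j}}$. Give forbidden collisions the factor 0, and other outcomes the factor 1. Let $Z_h\ge1-Cpq^{R/2}$ be the conditional mean factor at step $h$. Let $\mathbb Q$ be the process in which each step is reweighted by its factor divided by $Z_h$. By Jensen's inequality, the logarithm of the expected product of factors is

$$\ln\mathbb E_{\mathbb Q}\prod_hZ_h\ge\mathbb E_{\mathbb Q}\sum_h\ln Z_h\ge-(1+Cpq^{R/2})\Big[\sum b(\beta_{vv'})+\frac{\mathbb E_{\mathbb Q}\#\{\text{forbidden pairs}\}}{KN}\Big].$$

Under $\mathbb Q$, each meeting pair collides with probability at most $2/(KN)$. A collision of length $j$ forbids at most $CRpNq^{R-j/2}$ further pairs. The last fraction is therefore at most

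$$Cq^{-\tau}pN+o(N)+\sum_{j\le R+1}Cp^2q^jN\cdot Rpq^{R-j/2}\le Cq^{-\tau}pN.$$

Also $pq^{R/2}\sum b\le Cp^3q^{3R/2}N\le q^{-\tau}pN$. This proves (a).

(b) Explore with $\ell=R$ from the contact paths and the remaining nodes of $U\cup U'$. There are at most $C\tau pN\le q^{6t}N_R$ ports. On the stated event no collision has length at most $4\tau$, since it would create a new contact or violate separation.

For a node $v$ of a component, $\sum_xq^{-d(v,x)}=K$, where $x$ runs over the ports of that component and $d$ is distance within it. Indeed, extending a component by one node replaces one port by $q$ ports one step further away. So if $v,v'$ lie in different components and $8\tau<j\le R$, the number of meeting pairs that would produce a walk of length $j$ from $v$ to $v'$ is

$$\sum_{x,x'}q^{j-d(v,x)-d(v',x')-1}=K^2q^{j-1}.$$

Give these pairs the penalty $\beta_{vv'}q^{-j}$ for $v,v'\in U$, and $\beta'_{vv'}q^{-j}$ for $v,v'\in U'$. By hypothesis, no pair of components receives nonzero penalties from both sets. Hence $\Gamma\ge\sum b(\beta_{vv'})+\sum b(\beta'_{vv'})-Cp^2q^{8\tau}N$, and Lemma 3(b) applies. ∎

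## 5. The Ground State Energy

### 5.1. The Tilted Weights

Assume $a<1$ and take $\beta=\beta_\gamma$. Let $P(S,F)$ be the number of pairs in $H(S,F)$, and put $P_0=\frac12(1-a^2)p^2N^2$. We use the weight

$$w(S,F)=\exp[b(\beta)P(S,F)-\beta H(S,F)].$$

Equations (3)–(5) give $\beta\asymp\Lambda/p$, so that $\beta p^2N\asymp n\Lambda$. They also give $dh_\gamma/d\gamma\asymp1$, locally uniformly in $\gamma$. Since $\beta q^{-R}\to0$, truncating (3) at $R$ changes $M$ by $o(1)$ and $I$ by $o(\beta)$. Consequently

$$P_0(b-\beta b')=(1-\gamma+o(1))n\Lambda,\qquad \frac{2P_0b'}{p^2N}=\kappa(1-a^2)(R-M(\beta))+o(1)=O(t).\tag{16}$$

Whenever $P(S,F)=(1+O(1/r))P_0$, it follows that

$$\ln w(S,F)=(1-\gamma+o(1))n\Lambda-\tfrac12\beta p^2N\,\big[\mathcal H^*(S,F)-h_\gamma\big].\tag{17}$$

Now let $A\subset S$ and $|\zeta|\le1/2$. Apply Lemma 4(b) with parameter $(1+\zeta)\beta$ on the pairs counted by $P(A,F)$. Since $|b''|\le C/(\beta N)$ on $[\beta/2,2\beta]$, Taylor's formula gives

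$$\mathbb E\big[w(S,F)\,w(A,F)^\zeta;\ S\cup F\text{ separated}\big]\le\exp\Big\{\frac{P(A,F)}{P_0}\big[\zeta(1-\gamma+o(1))+C\zeta^2\big]n\Lambda+\delta pN\Big\}.\tag{18}$$

### 5.2. The First Moment

There are at most $e^{(1+o(1))n\Lambda}$ triples $(S,S^\circ,F^\circ)$ with the sizes in Lemma 2(a). If $\mathcal H(S)\le h_\gamma+o(1)$, that lemma and (17) give

$$w(S^\circ,F^\circ)\ge e^{(1-\gamma-o(1))n\Lambda}.$$

By Lemma 4(b) and Markov's inequality, the expected number of triples with this property and with $S^\circ\cup F^\circ$ separated is at most $e^{(\gamma+o(1))n\Lambda}$. This proves the upper bound in Theorem 1(ii).

For $\gamma=0$ and $\mathcal H(S)\le h_0-\epsilon$, the same calculation gives $e^{(-c\epsilon+o(1))n\Lambda}\to0$. This proves the lower bound on the energy in Theorem 1(i).

### 5.3. The Existence of Low-lying States

The opposite bounds follow from a result for restricted candidate sites.

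**Proposition 5.** *Fix $0\le a<1$, $0\le\gamma<1$ and a small $\eta>0$. Let $V_0$ be a fixed set of $\lceil p^\gamma N\rceil$ nodes. For small $p$, w.h.p. there is $S\subset V_0\setminus F$ with $|S\cup F|=\lfloor pN\rfloor$ and $\mathcal H(S)\le h_\gamma+C\eta$.*

We use two standard concentration inequalities. Suppose that one of the following holds at every point of the sample space.

- $X$ is a function of a uniform permutation of $m$ objects, and $m^{-1}\sum(X'-X)_+^2\le\mathsf v$, where $X'$ runs over the values after one transposition.
- $X$ is a function of independent variables, and $\sum_i\mathbb E'(X^{(i)}-X)_+^2\le\mathsf v$, where $X^{(i)}$ is the value after resampling variable $i$.

Then, with absolute constants,

$$\mathbb P(X\le\mathbb EX-s)\le e^{-cs^2/\mathsf v},\qquad \mathrm{Var}\,X\le C\mathsf v.\tag{19}$$

The first case follows by Herbst's argument from the modified logarithmic Sobolev inequality for random transpositions [19]. The second is in [20].

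Suppose that $s$ is proportional to $N$ and $\mathsf v=O(N)$. If $\mathbb P(X\le x)>e^{-cs^2/\mathsf v}$, then (19) gives $\mathbb EX<x+s$, and hence $X\le x+2s$ w.h.p.

*Proof of Proposition 5.*

**Step 1: the second moment.** Fix $F$ with $|F|=apN+o(N)$ and $N_0=|V_0\setminus F|\ge p^\gamma N/2$, and omit $F$ from the weights. Use $\beta=\beta_{\gamma+\eta}$ and sets $S\subset V_0\setminus F$ of size $n_1=\lceil(1+1/r)n\rceil$. Call $S$ *good* if $S\cup F$ is separated and

$$\ln w(S)\ge(1-\gamma-2\eta)n\Lambda,\qquad \ln w(A)\le\Big(1-\gamma-\frac\eta2\Big)\Lambda|A|+\frac{4\delta pN}{\zeta}\quad\text{for all }A\subset S.$$

Here $\zeta$ is a sufficiently small constant multiple of $\eta$.

By (18) with $A=S$ and exponent $-\zeta$, failure of the first inequality contributes at most $e^{-c\eta^2n\Lambda}$ to $\mathbb E[w(S);\text{separated}]$. For the second, use $P(A,F)/P_0\le(1+o(1))|A|/n$ and (18) with exponent $\zeta$. Its failure contributes at most

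$$\sum_k\binom{n_1}{k}e^{-\zeta\eta\Lambda k/4-3\delta pN}\le e^{-2\delta pN},$$

because every fixed positive power of $p$ is much smaller than $\delta$. By Lemma 4(a), the sum $Z=\sum_{S\text{ good}}w(S)$ satisfies

$$\mathbb EZ\ge\tfrac12\binom{N_0}{n_1}e^{-\delta pN}.$$

For good $S,S'$, let $A\subset S'$ consist of the nodes in contact with $S\cup F$. By separation, their contacts end at distinct nodes of $S$. Write

$$w(S)w(S')=w(A)\cdot w(S)\,\frac{w(S')}{w(A)}.$$

Goodness bounds the first factor. The ratio involves only pairs meeting $S'\setminus A$, so Lemma 4(b) applies to the rest.

Given $S$ and the graph, there are at most $\binom{n_1}k(Cq^{4\tau})^k$ choices for $k$ contacts. The other nodes of $S'$ can be chosen in at most $\binom{N_0}{n_1-k}\le\binom{N_0}{n_1}(Cp^{1-\gamma})^k$ ways. These counts also bound the sum, over $S'$ and patterns, of the probabilities that the pattern is present. Therefore

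$$\mathbb EZ^2\le\binom{N_0}{n_1}^2\big(1+Cq^{4\tau}p^{\eta/2}\big)^{n_1}e^{(1+4/\zeta)\delta pN}.$$

By Cauchy–Schwarz,

$$\mathbb P(\text{a good set exists})\ge e^{-C_\eta\delta pN}.\tag{20}$$

By (17), a good set has $H\le x$, where $x$ is the value of $H$ at which $\mathcal H^*=h_\gamma+C\eta$. By (16), $x=O(t)p^2N$.

**Step 2: concentration over the links.** Let $\tilde H\le H$ be obtained by replacing $J_{vv'}$ with $q^{-\mathrm{dist}(v,v')}\mathbf 1[\mathrm{dist}(v,v')\le R]$. Define

$$X_1=\min\Big\{\tilde H(S,F_0)+pq^{2t}\big(n_1-|S|+|F\setminus F_0|\big)\Big\}.$$

The minimum is over $F_0\subset F$ and $S\subset V_0\setminus F$ with $|S|\le n_1$, such that distinct nodes of $S\cup F_0$ are more than $r-\tau$ apart. Equation (20) is a lower bound for $\mathbb P(X_1\le x)$.

Generate the pairing from consecutive entries of a uniform permutation. A transposition then rewires at most two links $e,e'$. Fix a minimizer. Call a pair of its nodes *shortened* if the rewiring lowers their distance to a value at most $R$.

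On a new shortest path for such a pair, the first and last rewired half-edges come from different old links. Otherwise that old link would have given a shorter path. Thus the old distance from one node to $e$, plus that from the other to $e'$, is less than $R$. Summed over all transpositions, the number of shortened pairs is therefore at most $CRq^R(pN)^2$.

All shortened pairs can be removed by deleting one node from each. They can also be removed by deleting all nodes of the minimizer within $R/2$ of $e$ or $e'$. By (8), there are at most $Cq^{(\tau+5t)/2}$ of these. Multiplying the two bounds, we may take

$$\mathsf v=C(pq^{2t})^2q^{(\tau+5t)/2}Rq^Rp^2N\le q^{\tau/2+12t}p^3N.$$

For $s=\eta p^2N$, we have $s^2/\mathsf v\ge\eta^2q^{-\tau/2-12t}pN\gg\delta pN$. Hence $X_1\le x+2s$ w.h.p. The minimizer then omits at most $d=rq^{-2t}pN$ surplus nodes.

**Step 3: concentration over the surplus nodes.** We must restore the omitted nodes. Fix a graph satisfying (7) for which the conclusion of Step 2 has probability at least $1/2$ over $F$. W.h.p. $G$ is such a graph. Define

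$$X_2(F)=\min_{S\subset V_0\setminus F,\ |S|\le n_1}\big\{\tilde H(S,F)+\theta(n_1-|S|)\big\},\qquad\theta=pq^t.$$

With probability at least $1/2$, deleting at most $d$ nodes from $F$ gives $X_2\le x+2s$. Summing over the deleted nodes yields

$$\frac12\le\mathbb P(X_2\le x+2s)\sum_{j\le d}\binom Nj\Big(\frac{\phi_s}{1-\phi_s}\Big)^j\le\mathbb P(X_2\le x+2s)\,e^{Cdt}.$$

Removing a surplus node cannot increase $X_2$. If a node $v$ is added, we can either pay for its interaction with each source in the minimizer $S$ or delete that source. The increase is at most

$$f(v)=\sum_{i=0}^R\min(q^{-i},\theta)\,(A_i\mathbf 1_S)_v.$$

Split $\mathbf 1_S$ into its constant and mean-zero parts. Equation (7) and $\min(q^{-i},\theta)\le\sqrt\theta\,q^{-i/2}$ give

$$\|f\|\le CRp\sqrt N+CR^2\sqrt{\theta pN}.$$

A resampled node is a surplus node with probability at most $p$, so we may take $\mathsf v=CR^4q^tp^3N$. Now $s^2/\mathsf v\gg dt$, and thus $X_2\le x+4s$ w.h.p.

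The minimizer lacks only $O(tq^{-t}pN)$ of its $n_1$ nodes. At most $2q^{r-t}\tilde H=O(tq^{-t}pN)$ of its nodes are within $r-t$ of another node of $S\cup F$. Delete these, and also the $o(N)$ nodes whose $3L$-ball is not a tree. Then $H=\tilde H$.

Since $n/r\gg tq^{-t}pN$, more than $\lfloor pN\rfloor-|F|$ nodes remain. Delete the excess and apply Lemma 2(b). ∎

### 5.4. The Entropy and the Hitting Time

Proposition 5 with $\gamma=0$ completes Theorem 1(i).

For the lower bound in (ii), assume $\epsilon<\gamma$. Apply the proposition with $\gamma-\epsilon/2$, a small $\eta$, and a uniformly random $V_0$. W.h.p. the instance is such that, with probability at least $1/2$, the set $V_0$ contains a configuration of size $n+o(N)$ and energy at most $Ne_\gamma$. Any one such configuration lies in $V_0$ with probability at most $p^{(\gamma-\epsilon/2)n+o(N)}$. So there are at least $e^{(\gamma-\epsilon)n\Lambda}$ of them, and Theorem 1 is proved. ∎

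The quantity $K\mu_v$ of Section 3.1 is the mean time for a simple random walk from $v$ to reach $U$. Proposition 5 provides sets of exactly the required size. Taking $a=0$, we conclude that the smallest average hitting time of a set of $\lfloor pN\rfloor$ nodes is w.h.p.

$$Kg\big[p^{-1}-1-\kappa M(\beta_0)\big]+o(1).$$

## 6. The Glassy Phase

### 6.1. The Overlap Gap

*Proof of Theorem 2.* Condition on $F,F'$ and take $\beta=\beta_0$. Suppose that a pair as in the theorem exists. Apply Lemma 2(a) to both configurations. By (17), the resulting weights $w=w(S^\circ,F^\circ)$ and $w'=w(S'^\circ,F'^\circ)$ are both at least $e^{(1-C\epsilon)n\Lambda}$.

Let $A\subset S'^\circ$ be the nodes in contact with $S^\circ\cup F^\circ$, and write $|A|=xn$. Each discarded node of $S\cup F$ is within $4\tau$ of at most one node of $S'^\circ$. Thus $x=Q+o(1)\in[\xi/2,1-\xi/2]$. Moreover,

$$\frac{P(A,F'^\circ)}{P_0}=\vartheta(x)+o(1),\qquad\vartheta(x)=x-\frac{1-a}{1+a}\,x(1-x).$$

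We first bound the weight of $A$. Consider triples $(S'^\circ,F'^\circ,A)$ with $S'^\circ\cup F'^\circ$ separated, $w'\ge e^{(1-C\epsilon)n\Lambda}$ and $w(A,F'^\circ)\ge e^{(\vartheta(x)+\chi)n\Lambda}$. By (18), their expected number is at most

$$\exp\big[(C\epsilon-\zeta\chi+C\zeta^2+o(1))n\Lambda\big].$$

This tends to zero for $\zeta=\sqrt\epsilon$ and $\chi=3C\sqrt\epsilon$. Outside an event of vanishing probability, our pair therefore satisfies

$$\frac{ww'}{w(A,F'^\circ)}\ge\exp\big[(2-\vartheta(x)-C'\sqrt\epsilon)n\Lambda\big].\tag{21}$$

Lemma 4(b) applies to the left side, since every pair in $w'/w(A,F'^\circ)$ has a node without a contact.

There are at most $e^{(1+o(1))n\Lambda}$ choices for $S^\circ,F^\circ,F'^\circ$. In any graph there are then at most $(Cq^{4\tau})^{2pN}=e^{o(1)n\Lambda}$ choices for the contacts, and these determine $A$. The rest of $S'^\circ$ has at most $e^{(1-x+o(1))n\Lambda}$ choices. By Markov's inequality, the expected number of choices satisfying (21) is at most

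$$\exp\big[(\vartheta(x)-x+C'\sqrt\epsilon+o(1))n\Lambda\big].$$

For small $\epsilon$ the exponent is negative, uniformly in $x\in[\xi/2,1-\xi/2]$. Summing over $|A|$ completes the proof. ∎

### 6.2. The Limits of Local Algorithms

*Proof of Theorem 3.* (i) Take $\epsilon$ from Theorem 2 with $\xi=1/4$. Suppose that, along a subsequence of $N$, a local algorithm reaches energy $N(e_0+\epsilon)$ with probability at least $\pi_0>0$. Its output density converges in probability to a constant $\sigma$. By Lemma 2(a), $\sigma=(1+o(1))(1-a)p$.

Run the algorithm twice on the same graph. Independently at each node, let the two runs share the label and surplus mark with probability $z$, and draw them independently otherwise. Given the graph, the shared nodes and their data, the runs are independent and identically distributed. By Jensen's inequality, both succeed with probability at least $\pi_0^2$.

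The overlap is a normalized sum of local functions. It converges in probability to a number $Q(z)$, computed on the regular tree, which is a polynomial in $z$. We have

$$Q(1)=1+o(1),\qquad Q(0)\le Cq^{4\tau}p=o(1).$$

Hence $Q(z)=1/2$ for some $z$, contradicting Theorem 2. The estimates do not depend on the algorithm, so neither does the required size of $u$. By Theorem 1(i), the claim holds with $\epsilon/2$.

(ii) For $a=1$, Lemma 2(a) and $H\ge0$ give $\mathcal H(S)\ge-\kappa c_q-o(1)$ for all $S$. Lemma 2(b) gives $\mathcal H(\emptyset)\le-\kappa c_q+o(1)$.

For $a>1$, replace $u$ by $u/a$ while keeping $\phi_s$ fixed. This leads to the case $a=1$, raises no energy, and leaves $E(\emptyset)$ unchanged. ∎

## 7. Conclusion

For large installation costs, the continuous currents of the source location problem reduce to a pair repulsion between almost equal charges. Balancing this repulsion against the entropy of the source positions determines the ground state energy, including its bounded term, and the number of low-lying states.

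The same balance explains the hardness. A fraction $x$ of the extra sources carries a fraction $x$ of the entropy, but only the smaller fraction $\vartheta(x)$ of the interactions. Two near-optimal states therefore cannot share an intermediate fraction of their sources. For every $K\ge3$, this obstructs local algorithms when $u$ is large and $\phi_s=a\sqrt g/u$ with fixed $a<1$.

We have not estimated how large $u$ must be, and the results do not cover the singlet and doublet regimes of [3]. The best energy attainable by local algorithms in the hard phase remains open.

## Appendix. The Long-range Interactions

*Proof of Lemma 1.* We thin $U$ until the collision process can reach distance $\ell$.

Let $m=\lceil q^{t-\ell}N\rceil$. Explore from a fixed set $X$ of $m$ nodes, and let $Y_X$ count the collisions of length $\ell$. The number of meeting pairs of that length, divided by $KN$, is $\lambda+o(N)$, where

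$$\lambda=\frac{\kappa q^\ell m^2}{2N}\asymp q^tm.$$

Put $\zeta=q^{-t/3}$. Chernoff's argument with Lemma 3 bounds the probability of each of the following events by $\exp(-c\zeta^2\lambda)$:

$$\{Y_X>(1+\zeta)\lambda\},\qquad\{Y_X<(1-\zeta)\lambda\text{ and }X\text{ is separated}\}.$$

There are only $e^{O(rm)}$ sets $X$, while $\zeta^2\lambda\asymp q^{t/3}m\gg rm$. So w.h.p. neither event occurs for any $X$ and any $R<\ell\le L$.

Fix such a graph and let $X$ be a uniform $m$-subset of $U$. Apart from $o(N)$ closed walks, the expected number of unoriented walks of length $\ell$ with both ends in $X$ is

$$T=\frac{m^2}{2|U|^2}\,\mathbf 1_U^TA_\ell\mathbf 1_U+o(N)=\frac\lambda\kappa\,W_\ell(\mathbf 1_U)\big(1+O(q^{-t/2})\big)+o(N).$$

In case (a), $X$ is separated and distinct collisions give distinct walks. Hence $T\ge(1-\zeta)\lambda-o(N)$, as required.

In case (b), consider a walk with both ends in $X$ whose $2L$-neighborhood is a tree. Suppose that no other node of $X$ is within $\ell/2+2$ of a middle node of the walk. Every node of the walk is then discovered along the walk from a nearest end, so the walk comes from a collision of length $\ell$.

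By (8), the conditional probability that another node of $X$ is that close is at most

$$Crq^{\ell/2-(r-t)/2}\,\frac m{|U|}\le Crq^{3t/2-(\ell-r)/2}\le Crq^{-t}.$$

Thus $(1-Crq^{-t})T\le(1+\zeta)\lambda+o(N)$, which gives (b). ∎
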